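# Denoising sparse and low rank matrices: A lower bound for all hyperbolic programs of moderate degree

Claude

*Autonomous unpublished manuscript*

***Abstract*— Oymak, Jalali, Fazel and Hassibi showed that any weighted sum of the $\ell_1$ and nuclear norms has mean squared error (MSE) at least of order $\min\{k^2,n\}$ on rank one $n\times n$ matrices with $k$-sparse factors. At high signal-to-noise ratio, thresholding has error $O(k)$. We prove that, up to logarithms, this limitation is shared by every regularizer that can be written as a hyperbolic program of polynomial degree. This class contains all linear, second order cone and semidefinite programs of polynomial size.**

**Precisely, let the degree be $s$, put $L=\log(sn)\log n$, and assume $L^5\le c\min\{k^2,n\}$. Under standard Gaussian noise and at any signal norm $\gamma\ge 3n$, the MSE is at least $c\min\{k^2,n\}/L^4$ for nearly all such matrices whose nonzero entries have equal magnitude. The number of auxiliary variables and the coefficients are unrestricted, and no complexity assumption is used. The proof shows that a hyperbolic relaxation of a large set of nearly orthogonal vectors must correlate with pure noise. It also applies to rank one tensors, and it shows that, for large $m$, every hyperbolic lift of the cut polytope on $m$ vertices has degree at least $\exp(m^{1/9})$.**

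***Index Terms*— simultaneously structured, low rank and sparse, denoising, hyperbolic programming, extension complexity**

## I. Introduction

A standard way to estimate a structured signal from a noisy observation $\mathbf y$ is to solve

$$\hat{\mathbf x}(\mathbf y)=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf x\|_2^2+f(\mathbf x), \tag{I.1}$$

where the convex function $f$ encodes the structure. For sparsity alone, or low rank alone, the usual norms give nearly optimal error. This fails when both structures are present. A rank one $n\times n$ matrix with $k$-sparse factors has about $2k$ parameters, yet Oymak, Jalali, Fazel and Hassibi [1] proved that every weighted sum of the $\ell_1$ and nuclear norms has worst case MSE at least $\min\{k^2,n\}/12$. Related bounds for combinations of norms appear in [2], [3], [4].

These results leave room for a better penalty. Convexity alone is not the obstacle. Richard, Obozinski and Vert [5] constructed norms that achieve $O(k\log n)$ when the nonzero entries have equal magnitude, but no efficient way to evaluate them is known. The question is whether a convex program of manageable complexity can do as well.

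We give a negative answer for hyperbolic programming [17], [18], in which the determinant of semidefinite programming is replaced by an arbitrary hyperbolic polynomial. The only resource we count is the degree of this polynomial.

- Section III treats general signal sets. If a hyperbolic program of degree $s$ admits a sufficiently large set of unit vectors with inner products at most $\kappa$, then it also admits a point whose inner product with the noise is about $\kappa^{-1/2}$, up to logarithms. This gives an MSE lower bound of about $1/\kappa$.
- Section IV applies this to sparse and low rank matrices and tensors. When $k$ exceeds a power of $\log n$, the better of the $\ell_1$ and nuclear norms is optimal for rank one matrices, up to logarithms, among all regularizers of polynomial degree.
- Section V constructs the point that correlates with the noise and proves that it is feasible.

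Section VI gives consequences for sparse PCA, compressed sensing and the cut polytope.

**Earlier work.** Chandrasekaran and Jordan [6] studied the tradeoff between the cost of a relaxation and its denoising error. Hardness of related estimation problems under the planted clique hypothesis is due to [7], [8]. Lower bounds for sparse and tensor PCA in the sum-of-squares hierarchy are given in [10], [11].

The closest results are unconditional bounds on extended formulations. Lee, Raghavendra and Steurer [12] proved the first superpolynomial bounds for general semidefinite lifts of explicit polytopes, and exponential bounds were obtained recently [13], [14], [15]. Brown-Cohen and Raghavendra [16] treated linear programs on random instances. These works concern linear or semidefinite formulations and do not transfer to hyperbolic programs through any reduction known to us. Indeed, some hyperbolicity cones of polynomial degree require exponentially large linear matrix inequalities [21]. For hyperbolic lifts, Saunderson [22] obtained obstructions from chains of faces. We know of no earlier superpolynomial lower bound on the degree of a hyperbolic lift of an explicit polytope.

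Three ingredients of our proof have precedents. The signed weights are a variant of pseudo-calibration [9]. The normalization is in the spirit of [24]. The exponential trace potential is familiar from [12] and, for hyperbolic polynomials, from [23]. The new step is to obtain feasibility from the holomorphic extension of this potential, with no matrix factorization.

## II. Problem Setup

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm of a vector, matrix or tensor. The noise $\mathbf z\in\mathbb R^N$ has i.i.d. standard normal entries. Logarithms are natural, and $\mathrm i$ is the imaginary unit. Inner products are extended bilinearly to complex vectors. The letters $c,C$ denote positive constants that depend only on their subscripts.

### A. Hyperbolic regularizers

Let $p$ be a real homogeneous polynomial of degree $s\ge1$ on a finite dimensional space $V$. It is *hyperbolic* in the direction $I\in V$ if $p(I)>0$ and, for every $X\in V$, the roots $\xi_1(X),\dots,\xi_s(X)$ of $\xi\mapsto p(\xi I-X)$ are real. These roots are the *eigenvalues* of $X$. The *hyperbolicity cone* $\Lambda$ consists of the points with no negative eigenvalue, and $X\succeq Y$ means $X-Y\in\Lambda$.

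By Gårding's theorem [17], $\Lambda$ is a closed convex cone. Moreover, $p$ is hyperbolic in the direction of every interior point of $\Lambda$, with the same cone.

*Definition 2.1 (Degree):* A set $K\subset\mathbb R^N$ has *degree at most $s$* if
$$K=\{\pi(\mathbf w):\ \mathbf w\in\mathbb R^m,\ \mathcal A(\mathbf w)\in\Lambda\},$$
where $m$ is arbitrary, $\pi$ and $\mathcal A$ are affine maps, and $\Lambda$ is the cone of a hyperbolic polynomial of degree at most $s$. We call this description a *hyperbolic lift* of $K$. A closed proper convex function has degree at most $s$ if its epigraph does.

A linear inequality has degree 1. A Euclidean norm constraint has degree 2 in any dimension. An $s\times s$ linear matrix inequality has degree $s$. Degrees add when constraints are combined, because the polynomials multiply. Linear equations and auxiliary variables cost nothing. For example, $\lambda_1\|\mathbf X\|_1+\lambda_\star\|\mathbf X\|_\star$ has degree at most $2n^2+2n+1$ on $\mathbb R^{n\times n}$.

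### B. The denoising problem

*Definition 2.2 (MSE):* For a unit vector $\mathbf x_0$ and a signal-to-noise ratio $\gamma>0$, the MSE of (I.1) is
$$\eta_f(\mathbf x_0,\gamma)=\mathbb E\,\|\hat{\mathbf x}(\gamma\mathbf x_0+\mathbf z)-\gamma\mathbf x_0\|_2^2 .$$

The MSE risk of [1] is the supremum of this quantity over $\gamma$. Our lower bounds hold at each $\gamma\ge3\sqrt N$ separately. The regularizer may therefore depend on $\gamma$ and on the signal set, though not on the observation.

## III. Bounds on MSE

### A. Relaxations of nearly orthogonal vectors

*Theorem 3.1 (Correlation with noise):* There is an absolute constant $C_0$ with the following property. Let $s,M$ be positive integers, put $\ell=\log M$, and let $\tau\ge2$ satisfy
$$C_0\log(2s\tau)\log\tau\ \le\ \ell\ \le\ \tau^2. \tag{III.1}$$
Put
$$\kappa=\frac1{C_0\tau^2\ell^2}. \tag{III.2}$$
Suppose $K\subset\mathbb R^N$ has degree at most $s$ and contains unit vectors $\mathbf x_1,\dots,\mathbf x_M$ with $|\langle\mathbf x_a,\mathbf x_j\rangle|\le\kappa$ for $a\neq j$. Then, with probability at least $0.9$, some $\mathbf x\in K$ satisfies $\langle\mathbf z,\mathbf x\rangle\ge\tau/4$.

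The proof is in Section V.

**Interpretation:** On the convex hull of the $\mathbf x_j$, the maximum of $\langle\mathbf z,\mathbf x\rangle$ is only $O(\sqrt\ell)$. On any relaxation whose degree satisfies (III.1), it is at least $c/(\ell\sqrt\kappa)$. In our applications with polynomial degree, $\ell$ is polylogarithmic in $n$, while $1/\kappa$ can be a power of $n$.

### B. Lower bound on MSE

*Theorem 3.2 (General lower bound):* Let $\mu$ be a probability measure on a finite set $\mathcal X$ of unit vectors in $\mathbb R^N$. Let $M$ and $\tau\ge 2$ satisfy (III.1) with $s+4$ in place of $s$, and define $\kappa$ by (III.2). Assume
$$\mu\{\mathbf x':|\langle\mathbf x,\mathbf x'\rangle|>\kappa\}\le M^{-2}\quad\text{for every }\mathbf x\in\mathcal X. \tag{III.3}$$
If $f$ has degree at most $s$ and $\gamma\ge3\sqrt N$, then
$$\eta_f(\mathbf x_0,\gamma)\ge\tau^2/3000$$
for all $\mathbf x_0\in\mathcal X$ outside a set of $\mu$-measure at most $1/M$.

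*Proof:* Every subset of $\mathcal X$ of measure at least $1/M$ contains $M$ vectors whose inner products are at most $\kappa$ in magnitude. Indeed, we can choose them one at a time, since by (III.3) each choice excludes measure at most $M^{-2}$.

Put $b=\tau/40$ and
$$\tilde f(\mathbf x)=\min\{f(\mathbf x'):\|\mathbf x'-\gamma\mathbf x\|_2\le b\}.$$
Call $\mathbf x_0\in\mathcal X$ exceptional if $\mu\{\tilde f\le\tilde f(\mathbf x_0)\}<1/M$. The exceptional points form a sublevel set of $\tilde f$ of measure less than $1/M$.

Fix any other $\mathbf x_0$. If $\tilde f(\mathbf x_0)=\infty$, the estimation error always exceeds $b$ and we are done. Otherwise the set
$$K=\{\mathbf x:\ \|\mathbf x\|_2\le1,\ \tilde f(\mathbf x)\le\tilde f(\mathbf x_0)\}$$
has degree at most $s+4$, and Theorem 3.1 applies to it.

Since $C_0$ may be taken large, (III.1) gives $\mathbb P(\langle\mathbf z,\mathbf x_0\rangle>\tau/8)\le0.05$. Markov's inequality gives $\mathbb P(\|\mathbf z\|_2>2\sqrt N)\le1/4$. Hence, with probability at least $0.6$, there is $\mathbf x\in K$ with
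$$\tau/4\le\langle\mathbf z,\mathbf x\rangle\le\|\mathbf z\|_2\le2\sqrt N,\qquad\langle\mathbf z,\mathbf x-\mathbf x_0\rangle\ge\tau/8. \tag{III.4}$$

Suppose that (III.4) holds and $\|\hat{\mathbf x}-\gamma\mathbf x_0\|_2\le b$. The vector $\mathbf v=\gamma\mathbf x_0+\mathbf z-\hat{\mathbf x}$ is a subgradient of $f$ at $\hat{\mathbf x}$. It satisfies $\|\mathbf v-\mathbf z\|_2\le b\le\sqrt N/5$, so $\|\mathbf v\|_2\le\gamma$.

Let $\mathbf x'$ attain the minimum defining $\tilde f(\mathbf x)$. Then $f(\mathbf x')\le\tilde f(\mathbf x_0)\le f(\hat{\mathbf x})$, and so $\langle\mathbf v,\mathbf x'-\hat{\mathbf x}\rangle\le0$. The vector $\mathbf x'-\hat{\mathbf x}$ is within $2b$ of $\gamma(\mathbf x-\mathbf x_0)$. It follows that $\langle\mathbf v,\mathbf x-\mathbf x_0\rangle\le2b$, and therefore
$$\langle\mathbf z,\mathbf x-\mathbf x_0\rangle\le4b=\tau/10 .$$
This contradicts (III.4). Thus $\eta_f(\mathbf x_0,\gamma)\ge0.6\,b^2\ge\tau^2/3000$. ∎

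## IV. MSE of Simultaneously Sparse and Low Rank Matrices

*Definition 4.1 (Flat signals):* Let $n\ge3$ and $1\le k\le n$. A vector in $\mathbb R^n$ is *flat* if it has exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Let $\mathcal X_q$ be the set of tensors $\mathbf a_1\otimes\dots\otimes\mathbf a_q$ with flat factors. Write
$$\bar k=\min\{k,\sqrt n\},\qquad L=\log(sn)\log n .$$

The case $q=2$ consists of the matrices $\mathbf a\mathbf b^T$ for which [1] obtains the bound $\min\{k^2,n\}/12$.

### A. Lower bound

*Theorem 4.1:* Fix $q\ge2$ and assume $L^{q+3}\le c_q\bar k^{\,q}$. If $f$ has degree at most $s$ and $\gamma\ge3n^{q/2}$, then
$$\eta_f(\mathbf X_0,\gamma)\ \ge\ c_q\,\frac{\bar k^{\,q}}{L^{q+2}}$$
for all but a fraction $e^{-L}$ of the signals $\mathbf X_0\in\mathcal X_q$. For matrices, the bound is $c\min\{k^2,n\}/L^4$.

*Proof:* Fix a flat $\mathbf a$ and let $\mathbf a'$ be a uniformly random flat vector. Then $k\langle\mathbf a,\mathbf a'\rangle$ is a sum of $H$ independent signs, where $H$ is the size of the intersection of the two supports. By Hoeffding's comparison [25, Theorem 4], convex functions of $H$ have expectation at most that under the binomial law with parameters $k$ and $k/n$. Hence, for $|t|\le1$,
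$$\mathbb E\,e^{tk\langle\mathbf a,\mathbf a'\rangle}=\mathbb E(\cosh t)^H\le\Big(1+\frac kn(\cosh t-1)\Big)^k\le e^{k^2t^2/n}.$$
Chernoff's bound with $t=\min\{1,\sqrt{un}/k\}$ gives
$$\mathbb P\Big(|\langle\mathbf a,\mathbf a'\rangle|>2\sqrt{u/n}+2u/k\Big)\le2e^{-u}. \tag{IV.1}$$

Choose
$$M=\lceil e^{C_qL}\rceil,\qquad\ell=\log M,\qquad\kappa=(12\ell/\bar k)^q,\qquad\tau^2=\frac1{C_0\ell^2\kappa}. \tag{IV.2}$$
Apply (IV.1) with $u=3\ell$ to each factor. For the uniform measure on $\mathcal X_q$, the left side of (III.3) is then at most $2qM^{-3}\le M^{-2}$.

Since $\tau\le n^{q/4}$, the first inequality in (III.1) holds with $s+4$ in place of $s$ once $C_q$ is large. With $C_q$ fixed, $\tau^2$ is at least a constant multiple of $\bar k^{\,q}/L^{q+2}$. For small $c_q$, the hypothesis therefore gives $\tau^2\ge\ell\ge4$. Theorem 3.2 completes the proof. ∎

### B. Upper bound

By [1, Lemma 4.2], the better of the $\ell_1$ and nuclear norms satisfies
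$$\eta_f(\mathbf X_0,\gamma)\le C\min\{k^2\log(en/k),\,n\} \tag{IV.3}$$
for every $\gamma$ and every unit rank one matrix with $k$-sparse factors. The standard weights $2\sqrt{\log(en/k)}$ and $3\sqrt n$ suffice, so the regularizer depends only on $n$ and $k$.

### C. Combining the bounds

Let $\eta^*(s)=\inf_f\sup_{\mathbf X_0,\gamma}\eta_f(\mathbf X_0,\gamma)$. Here $f$ ranges over functions of degree at most $s$, and $\mathbf X_0$ over all unit rank one matrices with $k$-sparse factors.

*Corollary 4.2:*

(a) Fix $A\ge3$. If $\min\{k^2,n\}\ge C_A\log^{10}n$, then
$$c_A\frac{\min\{k^2,n\}}{\log^8n}\ \le\ \eta^*(n^A)\ \le\ C\min\{k^2\log(en/k),\,n\}.$$

(b) Let $0<\varepsilon\le1$. If $\eta^*(s)\le\bar k^{\,2-\varepsilon}$, then $\log(sn)\ge c\,\bar k^{\,\varepsilon/4}/\log n$.

*Proof:* Part (a) follows from Theorem 4.1 and (IV.3). For (b), either the hypothesis of Theorem 4.1 fails, so that $L^5>c\bar k^2$, or its conclusion gives $L^4\ge c\bar k^{\,\varepsilon}$. ∎

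For example, take $k=\lfloor\sqrt n\rfloor$. For large $\gamma$, the thresholding algorithm of [1, Theorem 5.1] has squared error $O(\sqrt n)$ with high probability. Every regularizer of polynomial degree has worst case MSE $n^{1-o(1)}$, and reaching $n^{0.99}$ requires degree $\exp(n^{\Omega(1)})$.

## V. A Feasible Point That Correlates with the Noise

This section proves Theorem 3.1. We may assume that the polynomial has degree exactly $s$. By (III.1), taking $C_0$ large makes both $\ell$ and $\tau$ larger than any prescribed constant, and we use this freely. Put
$$t_j=\langle\mathbf z,\mathbf x_j\rangle,\qquad d=\lceil10\log(2s\tau)\rceil,\qquad\Gamma=\tau^{6d}.$$
Then (III.1) gives
$$s\Gamma\le e^{\ell/5},\qquad s\,e^{-2d}\le\ell^{-10}. \tag{V.1}$$

The point will be an affine combination of the $\mathbf x_j$ built from signed weights $D(t_j)$. Against a function that is holomorphic and bounded on a large region, the weight $D$ acts almost like a shift of the Gaussian mean to $\tau$. In particular, it almost preserves nonnegativity. We show that the derivatives of a suitable potential are functions of this kind wherever they matter.

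### A. The weights

Take the nodes $\omega_m=\mathrm i m/(d\tau)$ for $-d\le m\le d$. Define the extrapolation functional
$$\mathcal Lg=\sum_mc_m\,g(\omega_m),\qquad c_m=\prod_{l\neq m}\frac{\tau-\omega_l}{\omega_m-\omega_l}.$$
Thus $\mathcal Lg=g(\tau)$ for polynomials of degree at most $2d$. Since $c_{-m}=\overline{c_m}$, the number $\mathcal Lg$ is real whenever $g$ is entire and real on the real axis.

*Lemma 5.1:* We have $\sum_m|c_m|\le\Gamma$. For every entire function $g$,
$$|\mathcal Lg-g(\tau)|\le e^{-2d}\max_{|\omega|\le4\tau}|g(\omega)|. \tag{V.2}$$

*Proof:* We have $|c_m|\le(2d\tau^2)^{2d}/((d+m)!\,(d-m)!)$. Summing over $m$ gives at most $(2e\tau^2)^{2d}\le\Gamma$.

Let $P(\omega)=\prod_m(\omega-\omega_m)$. The residue theorem gives
$$g(\tau)-\mathcal Lg=\frac1{2\pi\mathrm i}\oint_{|\omega|=4\tau}\frac{P(\tau)}{P(\omega)}\,\frac{g(\omega)}{\omega-\tau}\,d\omega .$$
On this circle, $|P(\tau)/P(\omega)|\le3^{-2d-1}$ and $|\omega-\tau|\ge3\tau$. This proves (V.2). ∎

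Write $\chi_\omega(t)=\exp(\omega t-\omega^2/2)$ and define
$$D(t)=\mathcal L\big[\omega\mapsto\chi_\omega(t)\big].$$
The main step is the following statement.

*Proposition 5.2 (Feasibility):* For any $Q_1,\dots,Q_M\in\Lambda$ there is a deterministic probability vector $\nu$ such that
$$\mathbb P\Big(\sum_{j=1}^M\Big(\frac{D(t_j)}M+\nu_j\Big)Q_j\in\Lambda\Big)\ge0.94 .$$

It suffices to prove this when all the $Q_j$ are interior points. For the general case, fix an interior point $I_0$ and apply the result to $Q_j+I_0/r$ for $r=1,2,\dots$. Pass to a subsequence along which the vectors $\nu$ converge. With probability at least $0.94$ the inclusion holds for infinitely many $r$ in this subsequence, and then it holds in the limit because $\Lambda$ is closed.

So assume that the $Q_j$ are interior. Let $I=\sum_j\nu_jQ_j$ maximize $p$ over their convex hull, and take eigenvalues in the direction $I$ from now on. Since $p(I+tQ)=p(I)\prod_l(1+t\xi_l(Q))$, optimality in the direction $Q_j-I$ gives $\sum_l\xi_l(Q_j)\le s$. Hence
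$$0\preceq Q_j\preceq sI\quad\text{for all }j. \tag{V.3}$$

### B. A holomorphic potential

For $X$ in the complexification of $V$, define
$$\Psi(X)=\frac1s\sum_{l=1}^se^{-\xi_l(X)},$$
where the roots $\xi_l(X)$ may now be complex. The roots are locally bounded, and their power sums are polynomials in $X$ by Newton's identities. Hence $\Psi$ is entire. We write $\partial_Q\Psi$ for its derivative in the direction $Q$.

*Lemma 5.3:* Let $X,X',Y,Q\in V$.

(a) $|\Psi(X+\mathrm iY)|\le\Psi(X)$.

(b) If $X\succeq X'-uI$ with $u\in\mathbb R$, then $\Psi(X)\le e^u\Psi(X')$.

(c) If $0\le u\le1$, then $\Psi(uX)\le1+\Psi(X)$.

(d) If $0\preceq Q\preceq sI$, then $\partial_Q\Psi(X)\le0$ and $|\partial_Q\Psi(X+\mathrm iY)|\le3s\Psi(X)$.

*Proof:* We use the Helton–Vinnikov theorem [19], [20]. It states that a ternary form of degree $s$, hyperbolic in the direction $(1,0,0)$ and equal to 1 there, is $\det(t\,\mathrm{Id}+u\mathbf A+v\mathbf B)$ for some real symmetric $s\times s$ matrices $\mathbf A,\mathbf B$. Apply it to $p(tI+uX+vY)/p(I)$. Then $uX+vY$ and $u\mathbf A+v\mathbf B$ have the same eigenvalues for all complex $u,v$.

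Let $\mathbf u_1,\dots,\mathbf u_s$ be an orthonormal basis of $\mathbb C^s$ in which $\mathbf A+\mathrm i\mathbf B$ is triangular. The eigenvalues of this matrix have real parts $\mathbf u_l^*\mathbf A\mathbf u_l$. By Jensen's inequality,
$$s|\Psi(X+\mathrm iY)|\le\sum_le^{-\mathbf u_l^*\mathbf A\mathbf u_l}\le\operatorname{tr}e^{-\mathbf A}=s\Psi(X).$$
This is (a).

For (b), apply the same representation to the pair $X'$ and $X-X'+uI$. The second matrix is positive semidefinite, so adding it does not decrease any eigenvalue. Part (c) follows from $e^{-u\xi}\le1+e^{-\xi}$.

The sign in (d) follows from (b). For $|\zeta|=1/s$, parts (a) and (b) give $|\Psi(X+\mathrm iY+\zeta Q)|\le e\Psi(X)$. Cauchy's estimate then gives the bound in (d). ∎

### C. A family that controls its own shifts

Put $\theta_{aj}=\langle\mathbf x_a,\mathbf x_j\rangle$ for $a\ne j$, put $\theta_{jj}=0$, and let $\rho=1/(4\tau\kappa)$. A *word* is a finite sequence $\alpha=((a_1,\sigma_1),\dots,(a_h,\sigma_h))$ with $a_l\in\{1,\dots,M\}$ and $\sigma_l=\pm1$. Its length is $|\alpha|=h$. Define
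$$w_{\alpha,j}(\omega)=\prod_{l=1}^{h}\frac{1+\sigma_l\rho\,\theta_{a_lj}\,\omega}2,\qquad D_{\alpha,j}(t)=\mathcal L\big[w_{\alpha,j}(\omega)\chi_\omega(t)\big],$$
$$G_\alpha(\mathbf z)=\frac1M\sum_{j=1}^MD_{\alpha,j}(\langle\mathbf z,\mathbf x_j\rangle)\,Q_j .$$
The functions $D_{\alpha,j}$ are real on the real axis, and the empty word gives $D$. Our goal is to show that $G_\emptyset(\mathbf z)\succeq-I$ with probability at least $0.94$.

Since $|\rho\theta_{aj}|\le1/(4\tau)$, we have
$$w_{\alpha,j}(\tau)\ge0,\qquad|w_{\alpha,j}(\omega)|\le1\ \text{ for }|\omega|\le4\tau. \tag{V.4}$$
The nodes are imaginary with $|\omega_m|\le1/\tau$, so each factor of $w_{\alpha,j}(\omega_m)$ has modulus at most $2/3$. Therefore
$$|D_{\alpha,j}(t)|\le2\Gamma\,(2/3)^{|\alpha|}\,e^{|\operatorname{Im}t|/\tau}\quad\text{for }t\in\mathbb C. \tag{V.5}$$

Let $\mathcal W$ be the set of words of length at most $\ell$, so that $|\mathcal W|\le2(2M)^\ell$. Write $\operatorname{avg}_\alpha$ for the uniform average over $\mathcal W$. For $0\le\beta\le2\ell^2$, define the entire function
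$$\Phi_\beta(\mathbf z)=\operatorname{avg}_\alpha\Psi(\beta G_\alpha(\mathbf z)).$$

*Lemma 5.4:* Let $\mathbf z_0\in\mathbb R^N$ satisfy $\Phi_\beta(\mathbf z_0)\le\ell^2$.

(a) For every word $\alpha$, of any length, $\beta G_\alpha(\mathbf z_0)\succeq-2\ell^2I$.

(b) For every word $\alpha$, every index $a$ and every complex $t$ with $|t|\le80\tau$,
$$\Psi\big(\beta\operatorname{Re}G_\alpha(\mathbf z_0+t\mathbf x_a)\big)\le3\big(1+\Psi(\beta G_\alpha(\mathbf z_0))\big).$$

*Proof:* (a) If $\alpha\in\mathcal W$, every eigenvalue $\xi$ of $\beta G_\alpha(\mathbf z_0)$ satisfies $e^{-\xi}\le s|\mathcal W|\ell^2\le e^{2\ell^2}$. If $|\alpha|>\ell$, then (V.1), (V.3) and (V.5) give
$$\beta G_\alpha(\mathbf z_0)\succeq-4\ell^2e^{\ell/5}(2/3)^\ell I\succeq-I .$$

(b) In this proof, write $t_j=\langle\mathbf z_0,\mathbf x_j\rangle$ and $G=G_\alpha(\mathbf z_0)$. For $h\ge1$ put
$$G^{(h)}=\frac1M\sum_j\mathcal L\big[w_{\alpha,j}(\omega)(\rho\theta_{aj}\omega)^h\chi_\omega(t_j)\big]Q_j\ \in V.$$
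Expanding $e^{\omega t\theta_{aj}}$ in a power series gives
$$G_\alpha(\mathbf z_0+t\mathbf x_a)=G+\sum_{h\ge1}\frac{(t/\rho)^h}{h!}G^{(h)}+\frac{D_{\alpha,a}(t_a+t)-D_{\alpha,a}(t_a)}M\,Q_a. \tag{V.6}$$
The last term accounts for the convention $\theta_{aa}=0$. By (V.5), its coefficient has modulus at most $4e^{80}\Gamma/M$. By (V.1) and (V.3), the real part of this term, multiplied by $\beta$, is $\succeq-\frac12I$.

For $\sigma\in\{\pm1\}^h$, let $\alpha\sigma$ be the word obtained by appending $(a,\sigma_1),\dots,(a,\sigma_h)$ to $\alpha$. The identities
$$\sum_\sigma\prod_l\frac{1+\sigma_ly}2=1,\qquad\sum_\sigma\prod_l\sigma_l\frac{1+\sigma_ly}2=y^h$$
show that
$$G=\sum_\sigma G_{\alpha\sigma}(\mathbf z_0),\qquad G^{(h)}=\sum_\sigma\sigma_1\cdots\sigma_h\,G_{\alpha\sigma}(\mathbf z_0).$$
Thus each of $G\pm G^{(h)}$ is twice a sum of $2^{h-1}$ terms $G_{\alpha\sigma}(\mathbf z_0)$. By (a),
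$$\pm\beta G^{(h)}\preceq\beta G+2^h\cdot2\ell^2I. \tag{V.7}$$

Put $\delta=80\tau/\rho=320/(C_0\ell^2)$, so that $|\operatorname{Re}(t/\rho)^h|\le\delta^h$. Substituting (V.7) into (V.6) gives
$$\beta\operatorname{Re}G_\alpha(\mathbf z_0+t\mathbf x_a)\succeq(2-e^\delta)\beta G-\Big(2\ell^2(e^{2\delta}-1)+\tfrac12\Big)I\succeq(2-e^\delta)\beta G-I .$$
Since $0\le2-e^\delta\le1$, Lemma 5.3(b) and (c) finish the proof. ∎

### D. Proof of Proposition 5.2

We show that
$$F(\beta)=\mathbb E\exp(-\Phi_\beta(\mathbf z)/20)$$
is almost nondecreasing on $[0,2\ell^2]$. The $G_\alpha$ are bounded on $\mathbb R^N$, so we may differentiate under the expectation:
$$F'(\beta)=\frac1{20M}\sum_{a=1}^M\mathbb E\big[\operatorname{avg}_\alpha D_{\alpha,a}(t_a)\,\phi_{\alpha,a}(\mathbf z)\big], \tag{V.8}$$
where
$$\phi_{\alpha,a}(\mathbf z)=-e^{-\Phi_\beta(\mathbf z)/20}\,(\partial_{Q_a}\Psi)(\beta G_\alpha(\mathbf z)).$$
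These functions are entire. For real $\mathbf z$, Lemma 5.3(d) gives
$$\phi_{\alpha,a}\ge0,\qquad\operatorname{avg}_\alpha\phi_{\alpha,a}\le3s\,\Phi_\beta\,e^{-\Phi_\beta/20}\le23s. \tag{V.9}$$

Fix $\beta$ and $a$. Write $\mathbf z=\mathbf z_\perp+u\mathbf x_a$, where $u=t_a$, and condition on $\mathbf z_\perp$. We regard $\Phi=\Phi_\beta$ and $\phi_\alpha=\phi_{\alpha,a}$ as functions of $u$, which is standard normal. The conditional expectation of the $a$th term of the sum in (V.8) equals $\mathcal Lg$, where
$$g(\omega)=\operatorname{avg}_\alpha\ w_{\alpha,a}(\omega)\int_{\mathbb R}\phi_\alpha(u)\,\frac{e^{-(u-\omega)^2/2}}{\sqrt{2\pi}}\,du .$$
This function is entire, and $g(\tau)\ge0$ by (V.4) and (V.9). We claim that
$$\mathcal Lg\ge-\ell^{-3}. \tag{V.10}$$

*Case 1: $\Phi(u)>\ell^2$ for all $u\in[-4\tau,4\tau]$.* We bound the conditional expectation directly by (V.5) and (V.9), treating this interval and its complement separately. Using (V.1) and $\tau^2\ge\ell$,
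$$|\mathcal Lg|\le2\Gamma\big(3s\ell^2e^{-\ell^2/20}+46s\,e^{-8\tau^2}\big)\le\ell^{-3}.$$

*Case 2: $\Phi(u_0)\le\ell^2$ for some $u_0\in[-4\tau,4\tau]$.* Lemmas 5.3(a) and 5.4(b) give $|\Phi(u)|\le3(1+\Phi(u_0))$ on the complex disc $|u-u_0|\le80\tau$. By the Schwarz lemma,
$$|\Phi(u)-\Phi(u_0)|\le4(1+\Phi(u_0))\,\frac{|u-u_0|}{80\tau}.$$
Hence $\operatorname{Re}\Phi(u)\ge-1$ when $|u-u_0|\le20\tau$. On this smaller disc, Lemmas 5.3(d) and 5.4(b) give
$$\operatorname{avg}_\alpha|\phi_\alpha(u)|\le e^{1/20}\cdot9s(1+\ell^2)\le20s\ell^2. \tag{V.11}$$
The disc contains the rectangle $|\operatorname{Re}u|\le12\tau$, $|\operatorname{Im}u|\le4\tau$. By (V.9), the bound $20s\ell^2$ also holds on the whole real axis.

Let $|\omega|\le4\tau$. In the integral defining $g(\omega)$, replace the segment $[-12\tau,12\tau]$ by two vertical segments and a horizontal segment at height $\operatorname{Im}\omega$.

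On the horizontal segment, the modulus of the Gaussian kernel has integral at most 1. On the rest of the contour,
$$|\operatorname{Re}(u-\omega)|\ge8\tau\ge2|\operatorname{Im}(u-\omega)| .$$
There the modulus of the kernel is at most $\exp(-\frac38(\operatorname{Re}(u-\omega))^2)$, and its integral is again at most 1. By (V.4) and (V.11), $|g(\omega)|\le40s\ell^2$. Now (V.2) and (V.1) give
$$\mathcal Lg\ge g(\tau)-40s\ell^2e^{-2d}\ge-\ell^{-3}.$$

This proves (V.10), and so $F'(\beta)\ge-\ell^{-3}$. Since $\Phi_0=1$, at $\beta=2\ell^2$ we obtain
$$e^{-1/20}-\frac2\ell\ \le\ F(\beta)\ \le\ \mathbb P\big(\Phi_\beta(\mathbf z)\le\ell^2\big)+e^{-\ell^2/20}.$$
The probability on the right is therefore at least $0.94$. On that event, Lemma 5.4(a) for the empty word gives $G_\emptyset(\mathbf z)+I\succeq0$, as required. ∎

### E. Proof of Theorem 3.1

Write $\mathbf x_j=\pi(\mathbf w_j)$ with $Q_j=\mathcal A(\mathbf w_j)\in\Lambda$, and take $\nu$ from Proposition 5.2. Put
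$$S_0=\frac1M\sum_jD(t_j),\qquad S_1=\frac1M\sum_jt_jD(t_j),\qquad\bar{\mathbf x}=\sum_j\nu_j\mathbf x_j .$$
For a standard normal $t$ we have $\mathbb E\chi_\omega(t)=1$ and $\mathbb E\,t\chi_\omega(t)=\omega$. Hence $\mathbb ES_0=1$ and $\mathbb ES_1=\tau$.

If $t,t'$ are jointly Gaussian standard normals with correlation $\theta$, then
$$\mathbb E\,\chi_\omega(t)\chi_{\omega'}(t')=e^{\theta\omega\omega'},$$
$$\mathbb E\,tt'\chi_\omega(t)\chi_{\omega'}(t')=e^{\theta\omega\omega'}\big(\theta+(\omega+\theta\omega')(\omega'+\theta\omega)\big).$$
For $|\theta|\le\kappa$ and $|\omega|,|\omega'|\le4\tau$, these differ from their values at $\theta=0$ by at most $C\kappa\tau^2$ and $C\kappa\tau^4$, respectively.

By (V.2), $|\mathcal Lg|\le2\max_{|\omega|\le4\tau}|g(\omega)|$. Applying this in each variable bounds the covariances of distinct summands. The diagonal terms are bounded by (V.5). We get
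$$\operatorname{Var}S_0\le C\kappa\tau^2+\frac{4\Gamma^2}M,\qquad\operatorname{Var}S_1\le C\kappa\tau^4+\frac{4\Gamma^2}M .$$
Both $\kappa\tau^2$ and $\Gamma^2/M$ are as small as we wish when $C_0$ is large. Also, $\langle\mathbf z,\bar{\mathbf x}\rangle$ is centered with variance at most 1. By Chebyshev's inequality, with probability at least $0.96$,
$$\tfrac12\le S_0\le\tfrac32,\qquad S_1\ge\tfrac34\tau,\qquad\langle\mathbf z,\bar{\mathbf x}\rangle\ge-\tfrac18\tau .$$

With probability at least $0.9$, these inequalities and the event of Proposition 5.2 hold together. In that case consider
$$\mathbf x=\frac1{1+S_0}\sum_j\Big(\frac{D(t_j)}M+\nu_j\Big)\mathbf x_j .$$
The coefficients sum to one, and the same combination of the $Q_j$ lies in $\Lambda$. Since $\pi$ and $\mathcal A$ are affine, $\mathbf x\in K$. Finally,
$$\langle\mathbf z,\mathbf x\rangle=\frac{S_1+\langle\mathbf z,\bar{\mathbf x}\rangle}{1+S_0}\ge\frac{5\tau/8}{5/2}=\frac\tau4 .\qquad∎$$

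## VI. Conclusions and Discussion

The gap found in [1] for sums of two norms persists, up to logarithms, for all hyperbolic programs of polynomial degree. We close with three further consequences.

### A. Connection to sparse PCA

Relaxations of sparse PCA maximize a linear function over a convex set containing $\mathbf a\mathbf a^T$ for all sparse unit vectors $\mathbf a$. On pure noise, the maximum over flat $\mathbf a$ is $O(\sqrt{k\log n})$ by a union bound.

*Corollary 6.1:* Assume $L^5\le c\bar k^2$. Let $K$ have degree at most $s$ and contain $\mathbf a\mathbf a^T$ for every flat $\mathbf a$. If $\mathbf Z$ has i.i.d. standard normal entries, then with probability at least $0.9$,
$$\sup_{\mathbf X\in K}\langle\mathbf Z,\mathbf X\rangle\ge c\min\{k,\sqrt n\}/L^2 .$$

*Proof:* We have $\langle\mathbf a\mathbf a^T,\mathbf a'\mathbf a'^T\rangle=\langle\mathbf a,\mathbf a'\rangle^2$. So (IV.1) gives (III.3) with the parameters (IV.2) for $q=2$. Select $M$ matrices as in the proof of Theorem 3.2, and apply Theorem 3.1. ∎

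### B. Compressed measurements

*Corollary 6.2:* Assume $L^{q+3}\le c_q\bar k^{\,q}$, and put $m_0=\bar k^{\,q}/L^{q+2}$. Let $f$ be real valued and of degree at most $s$, and let $\mathbf G$ be a standard Gaussian linear map into $\mathbb R^m$ with $m\le c_qm_0$. For all but a fraction $e^{-L}$ of $\mathbf X_0\in\mathcal X_q$, the probability that $\mathbf X_0$ is the unique minimizer of $f(\mathbf X)$ subject to $\mathbf G\mathbf X=\mathbf G\mathbf X_0$ is at most $4e^{-c_qm_0}$.

*Proof:* Use the parameters (IV.2), and argue as in Theorem 3.2 with $f$ in place of $\tilde f$. For a nonexceptional $\mathbf X_0$, with probability at least $0.85$ there is $\mathbf X$ in the unit ball with $f(\mathbf X)\le f(\mathbf X_0)$ and $\langle\mathbf z,\mathbf X-\mathbf X_0\rangle\ge\tau/8$.

In that case, the projection of $\mathbf z$ onto the closed descent cone of $f$ at $\mathbf X_0$ has norm at least $\tau/16$. The statistical dimension $\Delta$ of this cone, which is the mean squared norm of the projection, is therefore at least $\tau^2/400$. By [3, Corollary 4], for $m\le\Delta$ the kernel of $\mathbf G$ meets a convex cone of statistical dimension $\Delta$ only at the origin with probability at most $4\exp(-(\Delta-m)^2/(16\Delta))$. For small $c_q$ we have $m\le\Delta/2$, and the claim follows. ∎

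### C. The cut polytope

*Corollary 6.3:* For all sufficiently large $m$, every hyperbolic lift of the cut polytope of the complete graph on $m$ vertices has degree at least $\exp(m^{1/9})$.

*Proof:* Suppose there is a lift of degree at most $s=\lfloor\exp(m^{1/9})\rfloor$. The cut polytope is linearly isomorphic to $\operatorname{conv}\{\mathbf b\mathbf b^T:\mathbf b\in\{0,1\}^{m-1}\}$ by [26]. Put $n=\lfloor(m-1)/4\rfloor$ and $k=\lfloor\sqrt n\rfloor$, and split the first $4n$ coordinates of $\mathbf b$ into $\mathbf u^+,\mathbf u^-,\mathbf v^+,\mathbf v^-$. The quantity
$$\langle\mathbf u^+,\mathbf u^-\rangle+\langle\mathbf v^+,\mathbf v^-\rangle+\big(\mathbf 1^T(\mathbf u^++\mathbf u^-)-k\big)^2+\big(\mathbf 1^T(\mathbf v^++\mathbf v^-)-k\big)^2$$
is nonnegative and is an affine function of $\mathbf b\mathbf b^T$, so its zero set defines a face. The matrix $(\mathbf u^+-\mathbf u^-)(\mathbf v^+-\mathbf v^-)^T/k$ is a linear function of $\mathbf b\mathbf b^T$, and this function maps the face onto $\operatorname{conv}\mathcal X_2$. Hence $\operatorname{conv}\mathcal X_2$ has degree at most $s$.

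Here $L\le Cn^{1/9}\log n$, so $L^5\le c\bar k^2$ for large $m$. Theorem 3.1 with the parameters (IV.2) shows that, with probability at least $0.9$,
$$\max_{\mathbf X\in\mathcal X_2}\langle\mathbf Z,\mathbf X\rangle\ge c\,n^{5/18}/\log^2n .$$
On the other hand $|\mathcal X_2|\le(2n)^{2k}$. A union bound shows that the same maximum is at most $3n^{1/4}\sqrt{\log2n}$ with probability at least $1/2$. Since $5/18>1/4$, this is a contradiction for large $m$. ∎

### D. Remaining questions

We have not optimized the powers of $L$ or the exponent $1/9$, and the exact tradeoff between degree and MSE is not determined here. Our bounds come from rank one signals and do not capture any further growth with the rank. The proof also does not cover lifts over the duals of hyperbolicity cones, for which we have no analogue of Lemma 5.3.
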